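\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\acc}{\mathbf{a}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\Jint}{J_{\mathrm{int}}}
\newcommand{\Jpath}{J_{\mathrm{path}}}
\newcommand{\Jtan}{J_{\mathrm{tan}}}
\newcommand{\JBW}{J_{\mathrm{BW}}}
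\newcommand{\eps}{\varepsilon}

\title{On the exact relaxation of cubic splines in Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the optimal value of the Riemannian cubic spline problem in the quadratic Wasserstein space over $\R^d$ for $d\geq2$. For smooth positive data that admit an interpolant of finite energy, the infimum over smooth interpolating curves is the value of a linear program on path space. This program is the usual multi-marginal relaxation with one more constraint: the mean velocity must be a gradient at each observation time. The constraint cannot be dropped for interpolation, but it disappears for smoothing splines. For Gaussian data we obtain a semidefinite program. Finally, rotated and dilated copies of one Gaussian show that the spline need not exist, and that non-Gaussian curves can do strictly better than all Gaussian ones.
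\end{abstract}

\maketitle

\section{Introduction}

Many learning problems ask for the evolution of a population that is observed only through its distributions at a few times. A prominent example is trajectory inference for single cells \cite{schiebinger}. Optimal transport joins consecutive observations by geodesics, which is the analogue of piecewise linear interpolation. To get smoother trajectories one would like an analogue of the cubic spline, the interpolant with the least integrated squared acceleration.

Two analogues were introduced by Benamou, Gallou\"et and Vialard \cite{bgv} and by Chen, Conforti and Georgiou \cite{ccg}. The \emph{intrinsic spline} minimizes the covariant acceleration of the curve in Wasserstein space. This is the standard definition on a Riemannian manifold, but it is a nonconvex problem. The \emph{path spline} minimizes the expected squared acceleration of a random path with the given marginals. It is a linear program, and stochastic versions of it are used in generative modeling \cite{dmsb}. These are called E-splines and P-splines in \cite{chewi}. For first order energies the two points of view agree, and this raises the question of how they are related for splines.

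The closest earlier result is due to Chewi, Clancy, Le Gouic, Rigollet, Stepaniants and Stromme \cite{chewi}, who showed with Gaussian data on the line that the two splines can differ. On the line the particles of a flow cannot pass each other, so that example does not indicate what happens in higher dimensions. For Gaussian data, the path spline was reduced to a semidefinite program in \cite{ccg}. A time discretization of intrinsic splines, with particular attention to curves of Gaussians, is studied in \cite{jre}. As far as we know, the value of the intrinsic problem for $d\geq2$ has remained unknown, even for Gaussian data.

We show that this value is given by the path problem with one additional linear constraint: at each observation time, the conditional mean of the velocity given the position must be a gradient (Theorem \ref{THM:Main}). The competitors in our proof are $C^\infty$, have positive densities, and meet the data exactly. If the data are only fitted through a Wasserstein penalty, then the path relaxation is exact as it stands (Theorem \ref{THM:Smoothing}). For Gaussian data, the intrinsic value is that of an explicit semidefinite program (Theorem \ref{THM:Gaussian}). Examples show that it can be strictly larger than the path value and strictly smaller than the value over Gaussian curves.

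The proof gathers the mass into small droplets just after each observation, steers the droplets individually, and spreads them out just before the next observation. Related approximations occur in incompressible fluids, in the work of Shnirelman on generalized flows \cite{shnirelman} and in the droplet construction of Liu, Pego and Slep\v{c}ev \cite{lps}. Those results concern the kinetic energy. Here we need to control the acceleration of a velocity field that is a gradient on all of $\R^d$.

\subsection{Notation and definitions}

Let $\PP_2(\R^d)$ be the probability measures with finite second moment, with the quadratic Wasserstein distance $W_2$. We identify a measure with its density when it has one, and write $F_\#\mu$ for a pushforward. The tangent space $\Tan_\mu$ is the closure of $\{\nabla f:f\in C_c^\infty(\R^d)\}$ in $L^2(\mu;\R^d)$ \cite{ags}. It contains $\nabla f$ whenever $f$ is smooth with bounded Hessian, as one sees by cutting off $f$ at a large radius.

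A \emph{potential} on a compact interval $I$ is a function $\varphi\in C^\infty(I\times\R^d)$ whose spatial Hessian is bounded. Its \emph{flow} is the family of diffeomorphisms that solves $\partial_tF_t=\nabla\varphi_t\circ F_t$ and starts from the identity. We call the last of these its \emph{end map}. Every trajectory satisfies $x''(t)=\acc[\varphi](t,x(t))$, where
\[\acc[\varphi]:=\nabla\left(\partial_t\varphi+\tfrac12|\nabla\varphi|^2\right).\]
Given an initial measure $\mu$, this field is the covariant acceleration of the curve $\mu^\varphi_t:=(F_t)_\#\mu$ in Wasserstein space \cite{lott,bgv}. The spline energy is
\[\En(\varphi):=\int_I\int_{\R^d}|\acc[\varphi]|^2\,d\mu^\varphi_t\,dt.\]
A smooth change of time $t\mapsto s(t)$ replaces $\varphi$ by $s'(t)\varphi_{s(t)}$. Thus flows of potentials can be slowed down, paused, or reversed.

The data are \emph{knots} $t_0<\dots<t_n$, $n\geq1$, and measures $\mu_0,\dots,\mu_n\in\PP_2(\R^d)$. The intrinsic spline problem is
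\begin{equation}\label{EQN:Jint}
\Jint:=\inf\left\{\En(\varphi):\ \mu^\varphi_{t_i}=\mu_i\text{ for all }i\right\}.
\end{equation}
We call the data \emph{admissible} if each $\mu_i$ has a positive $C^\infty$ density and $\Jint<\infty$. Nondegenerate Gaussians are admissible, since one can follow the geodesic between consecutive measures and pause at the knots. The same argument applies whenever consecutive densities are related by smooth bi-Lipschitz optimal maps.

\subsection{Lower bounds for the spline energy}

Let $X$ denote a random path in the Sobolev space $H^2([t_0,t_n];\R^d)$. The path spline problem of \cite{bgv,ccg} is
\[\Jpath:=\inf\left\{\E\int_{t_0}^{t_n}|X_t''|^2dt:\ X_{t_i}\sim\mu_i\text{ for all }i\right\}.\]
Let $\Jtan$ be the same infimum under the additional constraint
\begin{equation}\label{EQN:Tangent}
\E\left[X'_{t_i}\mid X_{t_i}=\cdot\ \right]\in\Tan_{\mu_i},\qquad i=0,\dots,n.
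\end{equation}
A feasible path of finite energy has $\E\|X\|_{H^2}^2<\infty$, so the conditional means are well defined. Condition \eqref{EQN:Tangent} says that $\E\langle X'_{t_i},w(X_{t_i})\rangle=0$ for every $w\in\Tan_{\mu_i}^\perp$. Hence both the objective and the constraints are linear in the law of $X$.

\begin{proposition}\label{PROP:Lower}
We have $\Jpath\leq\Jtan\leq\Jint$. Moreover, $\Jtan$ is finite, and every minimizing sequence for $\Jtan$ has a subsequence that converges in law in $C^1$ to a minimizer.
\end{proposition}

\begin{proof}
If $\varphi$ is feasible in \eqref{EQN:Jint} and $Y\sim\mu_0$, then $X_t=F_t(Y)$ has energy $\En(\varphi)$, and $X'_{t_i}=\nabla\varphi_{t_i}(X_{t_i})$. This gives the inequalities. Piecewise cubic paths with zero velocity at the knots show that $\Jtan<\infty$.

Along a minimizing sequence $\E\|X\|_{H^2}^2$ is bounded, so the laws are tight in $C^1$. The energy is lower semicontinuous on $C^1$, and the marginals pass to the limit. So does $\E\langle X'_{t_i},w(X_{t_i})\rangle$ for bounded continuous $w$, by uniform integrability. Since the marginal $\mu_i$ is fixed and $\E|X_{t_i}'|^2$ is bounded, this extends by density to all $w\in L^2(\mu_i;\R^d)$.
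\end{proof}

It will be convenient to treat one interval at a time. Among paths on $[0,T]$ with initial position and velocity $(x,v)$ and final position and velocity $(y,w)$, the cubic polynomial has the least energy, namely
\begin{equation}\label{EQN:Hermite}
H_T(x,v,y,w)=\frac{|w-v|^2}{T}+\frac{12}{T^3}\left|y-x-\frac T2(v+w)\right|^2.
\end{equation}
For $\alpha,\beta\in\PP_2(\R^{2d})$, let $\HH_T(\alpha,\beta)$ be the optimal transport cost for $H_T$. By \eqref{EQN:Hermite}, it is the squared $W_2$ distance between fixed linear images of $\alpha$ and $\beta$. In particular, it is continuous with respect to $W_2$.

\section{Flows that approach the lower bound}

In this section $d\geq2$. We describe four operations on a measure: prescribing its velocity distribution, steering particles, concentrating mass, and rearranging mass. We then compose them to prove that $\Jint\leq\Jtan$.

\subsection{Oscillations}

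A flow has one velocity at each point, whereas a random path may have many. Rapid oscillation removes this difference. We use the scalar case of a theorem of Kinderlehrer and Pedregal. In this case quasiconvexity is the same as convexity, so their Jensen condition holds automatically.

\begin{theorem}[\cite{kp}; see also \cite{rindler}]\label{THM:KP}
Let $B\subset\R^d$ be an open ball, and let $(\nu_x)_{x\in B}$ be a measurable family of zero-mean probability measures on $\R^d$ with $\int_B\int|\xi|^2d\nu_x(\xi)\,dx<\infty$. Then there are $u_j\in C_c^\infty(B)$ such that
\[\int_B\Gamma(x,\nabla u_j(x))\,dx\longrightarrow\int_B\int\Gamma(x,\xi)\,d\nu_x(\xi)\,dx\]
for every continuous $\Gamma$ on $\overline B\times\R^d$ with at most quadratic growth.
\end{theorem}

\begin{corollary}\label{COR:Oscillation}
Let $X\sim\mu$, where $\mu\in\PP_2(\R^d)$ has a positive continuous density. Let $V$ be square integrable, with $v:=\E[V\mid X=\cdot\ ]\in\Tan_\mu$. Then the law of $(X,V)$ is a $W_2$ limit of measures $(\id,\nabla f)_\#\mu$ with $f\in C_c^\infty(\R^d)$.
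\end{corollary}

\begin{proof}
We can approximate $V$ in $L^2$ by $\nabla g(X)+(V-v(X))\mathbf 1_{X\in B}$, with $g\in C_c^\infty(\R^d)$ and $B$ a large ball. The density of $\mu$ is bounded below on $B$, so Theorem \ref{THM:KP} applies to the conditional laws of $V-v(X)$. Take $f=g+u_j$. Testing with $\mu(x)\Gamma(x,\nabla g(x)+\xi)$ gives convergence against every continuous $\Gamma$ of quadratic growth, which is $W_2$ convergence.
\end{proof}

\subsection{Translations}

Fix a smooth function $\vartheta$ on $\R^d$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$.

\begin{lemma}\label{LEM:Steer}
Let $z_1,\dots,z_m$ be smooth paths on a compact interval.
\begin{enumerate}
\item[(i)] Let $\omega$ be a smooth real function such that the $z_k(t)$ are distinct whenever $\omega(t)=0$. For almost every choice of vectors $e_1,\dots,e_m$, the points $z_k(t)+\omega(t)e_k$ are distinct for every $t$.
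\item[(ii)] Let $\psi^0$ be a potential, and let $\varrho(t)>0$ be smooth and such that the balls $B(z_k(t),2\varrho(t))$ are disjoint. Then each $z_k$ is a trajectory of
\begin{equation}\label{EQN:Steer}
\psi_t(x)=\psi_t^0(x)+\sum_k\vartheta\left(\frac{x-z_k(t)}{\varrho(t)}\right)\left\langle z_k'(t)-\nabla\psi^0_t(z_k(t)),\,x-z_k(t)\right\rangle.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
A collision forces $e_k-e_l$ to lie on the curve $(z_l-z_k)/\omega$, defined where $\omega\neq0$. This curve is a null set because $d\geq2$. For (ii), differentiation gives $\nabla\psi_t(z_k(t))=z_k'(t)$.
\end{proof}

The acceleration of \eqref{EQN:Steer} can be very large between the particles. We therefore need to remove the mass from that region, at a cost that stays small however thoroughly this is done.

\subsection{Contractions}

A \emph{chart} is a smooth embedding $\kappa:[-1,1]^d\to\R^d$. For $h\in\{1,\frac12,\frac13,\dots\}$, divide $[-1,1]^d$ into open cubes of side $2h$ with centers $c_k$. We call their images $C_k$ the \emph{cells} of mesh $h$, and we call $x_k=\kappa(c_k)$ the \emph{center} of $C_k$.

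\begin{lemma}\label{LEM:Contract}
Let $\kappa$ be a chart, and let $\psi$ be a potential on $[0,\tau]$ with flow $\Phi_t$. There is a constant $C=C(\kappa,\psi,\tau)$ with the following property. For every mesh $h$, compact set $K\subset\bigcup_kC_k$ and $\delta>0$, there is a smooth $\chi$, compactly supported in $\bigcup_k\{(t,x):0<t<\tau,\ x\in\Phi_t(C_k)\}$, such that
\[|\acc[\psi+\chi]-\acc[\psi]|\leq Ch\]
and the end map of $\psi+\chi$ sends each $K\cap C_k$ into $B(\Phi_\tau(x_k),\delta)$.
\end{lemma}

\begin{proof}
On $(-1,1)^d$, put $N(u)=\sum_l(1-u_l^2)^{-1}$ and $b=d/N$. Then $0<b\leq1$, with $b=1$ only at the origin and $b\to0$ at the boundary. Moreover,
\begin{equation}\label{EQN:b}
|\nabla b|^2\asymp1-b,\qquad|\nabla^2b|\leq C/b.
\end{equation}
For the first estimate, both sides are comparable to $|u|^2$ near the origin, and neither vanishes elsewhere. Both are comparable to $1$ near the boundary, where $|\nabla N|\asymp N^2$. The second estimate follows from $|\nabla N|\leq CN^2$ and $|\nabla^2N|\leq CN^3$.

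For small $\eta>0$, choose $\omega\in C_c^\infty((0,1);[0,1])$ with $\omega=1$ on $[\eta,1-\eta]$ and $|\omega'(s)|\leq C/(s(1-s))$. Set
\[\Theta(b)=\int_0^b\omega(s)s^{\frac12}(1-s)^{-\frac14}\,ds,\qquad U=\Theta\circ b\in C_c^\infty((-1,1)^d).\]
By \eqref{EQN:b},
\[|\nabla U|\leq Cb^{\frac12}(1-b)^{\frac14},\qquad|\nabla^2U|\leq Cb^{-\frac12}(1-b)^{-\frac14}.\]
Hence $|\nabla U|$ and $|\nabla^2U||\nabla U|$ are bounded independently of $\eta$.

Let $Y_t=\kappa^{-1}\circ\Phi_t^{-1}$, so that $(\partial_t+\nabla\psi\cdot\nabla)Y=0$. By compactness, $DY$, $(DY)^{-1}$ and $D^2Y$ are bounded. For a nonnegative $\lambda\in C_c^\infty((0,\tau))$, define
\[\chi_t(x)=\lambda(t)h^2U(u),\qquad u=\frac{Y_t(x)-c_k}{h},\qquad x\in\Phi_t(C_k),\]
and let $\chi=0$ elsewhere. Then
\[\acc[\psi+\chi]-\acc[\psi]=\lambda'h\,DY^\top\nabla U+\nabla^2\chi\,\nabla\chi.\]
We have $|\nabla\chi|\leq C\lambda h|\nabla U|$ and $|\nabla^2\chi|\leq C\lambda(|\nabla^2U|+h|\nabla U|)$. The right side is therefore bounded by $Ch(|\lambda'|+\lambda^2)$.

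Along a trajectory of $\psi+\chi$ we have $u'=\lambda\,DY\,DY^\top\nabla U$, whence
\[\frac{d}{dt}b(u)=\lambda\Theta'(b)|DY^\top\nabla b|^2\geq c\lambda\,\omega(b)\,b^{\frac12}(1-b)^{\frac34},\]
with $c>0$ independent of $h$ and $\eta$. Fix $\lambda$ so that $c\int\lambda\,dt$ exceeds the finite number $\int_0^1s^{-1/2}(1-s)^{-3/4}ds$. Every trajectory that starts in $\{b\geq\eta\}$ then ends in $\{b\geq1-\eta\}$. Taking $\eta$ small completes the proof.
\end{proof}

\subsection{Rearrangements}

To meet the next observation exactly, we also have to place the small amount of mass left between the droplets. For an open set $O$, let $\DD(O)$ be the group of smooth diffeomorphisms joined to the identity by a smooth isotopy with support in a compact subset of $O$. The next lemma is a compactly supported counterpart of a theorem of Abdelgalil and Georgiou for closed manifolds \cite{ag}. Its proof uses Thurston's theorem that $\DD(\R^d)$ is a simple group \cite{thurston,banyaga}. That theorem and the reduction to one coordinate were used for invertible networks in \cite{teshima}.

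\begin{lemma}\label{LEM:Control}
Every $G\in\DD(\R^d)$ is the end map of a potential in $C_c^\infty((0,1)\times\R^d)$.
\end{lemma}

\begin{proof}
These end maps form a nontrivial subgroup $\GG$ of $\DD(\R^d)$. Let $\GG_{\mathrm{loc}}$ be the group of diffeomorphisms of $\R^d$ that agree on each compact set with some element of $\GG$. A conjugate $SGS^{-1}$ depends only on the restriction of $S$ to $\supp G$, so $\GG_{\mathrm{loc}}$ normalizes $\GG$. By simplicity, it suffices to show that $\DD(\R^d)\subset\GG_{\mathrm{loc}}$.

First, $\nabla u\in\GG_{\mathrm{loc}}$ if $u$ is smooth and strongly convex with bounded Hessian. Indeed, the maps $F_s=(1-s)\id+s\nabla u$ are diffeomorphisms, and their velocity $(\nabla u-\id)\circ F_s^{-1}$ has a symmetric Jacobian. It is thus a gradient. We may pause the flow at both ends and cut off its potential far away.

Next, let $L(x)=(\bar x,\ell(x))$ be a compactly supported diffeomorphism, where $x=(\bar x,x_d)$. Take $0<c<\inf\partial_d\ell$ and put
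\[u(x)=\frac M2|\bar x|^2+\int_0^{x_d}\ell(\bar x,s)\,ds-\frac c2x_d^2.\]
The integral has bounded Hessian, and $\partial_d^2u$ is bounded below by a positive constant. Hence $u$ is strongly convex for large $M$. Let $u^*$ be its Legendre transform, and let $v(y)=cu^*(y)+\frac12y_d^2$. Then $v$ is also smooth and strongly convex with bounded Hessian, and
\[\nabla v(\nabla u(x))=cx+(0,\ell(x)-cx_d)=(c\bar x,\ell(x)).\]
Therefore $L=\diag(c^{-1},\dots,c^{-1},1)\circ\nabla v\circ\nabla u\in\GG_{\mathrm{loc}}$. The same holds for the other coordinates.

Finally, by subdividing isotopies, $\DD(\R^d)$ is generated by maps $G$ with $\sup\|DG-I\|<1$. For such a map, each $G^{(l)}=(G_1,\dots,G_l,x_{l+1},\dots,x_d)$ is a compactly supported diffeomorphism, and $G^{(l)}\circ(G^{(l-1)})^{-1}$ changes only coordinate $l$. Thus $G\in\GG_{\mathrm{loc}}$.
\end{proof}

Lemma \ref{LEM:Control} gives no bound on the acceleration. We get one by carrying out the rearrangement at a very small scale.

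\begin{lemma}\label{LEM:Rearrange}
Let $I$ be a compact interval with interior $I^\circ\neq\emptyset$.
\begin{enumerate}
\item[(i)] Let $B$ be an open ball centered at $0$, let $G\in\DD(B)$, and let $\delta>0$. Then $G$ is the end map of some $\chi\in C_c^\infty(I^\circ\times B)$ for which the trajectory from $x$ has acceleration at most $C_I(|x|+|G(x)|)+\delta$.
\item[(ii)] Let $Q$ be an open cube and let $G\in\DD(Q)$. Then $G$ is the end map of some $\chi\in C_c^\infty(I^\circ\times Q)$ with $|\acc[\chi]|\leq C_{I,Q}$.
\end{enumerate}
The constants do not depend on $G$.
\end{lemma}

\begin{proof}
Divide $I$ into three equal parts. For (i), let $B'$ be a smaller concentric ball containing $\supp G$. For $0<s<1$, take a radial diffeomorphism $S\in\DD(B)$ with $S(x)=sx$ on $B'$ and $|S(x)|\leq|x|$ everywhere. In the first part, move $x$ along $x+\omega(t)(S(x)-x)$, where $\omega$ is a fixed smooth step from $0$ to $1$ that is constant near the endpoints. The velocity is radial, so it has a compactly supported potential, and the acceleration is at most $C_I|x|$.

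In the second part, use $s^2\chi^G(t,x/s)$, where $\chi^G$ is the potential from Lemma \ref{LEM:Control} rescaled in time. Its end map is $sG(\cdot/s)=SGS^{-1}$. For small $s$ it is supported in $B$ and has acceleration at most $\delta$. In the third part, reverse the first. This takes $S(G(x))$ to $G(x)$ with acceleration at most $C_I|G(x)|$.

For (ii), apply Lemma \ref{LEM:Contract} in the first part, with $\psi=0$, $h=1$ and an affine chart onto $\overline Q$. We get an end map $W$ that sends the support of an isotopy from $\id$ to $G$ into the ball inscribed in $Q$. Apply (i) to $WGW^{-1}$ in the second part, with $\delta=1$, and reverse the first flow in the third.
\end{proof}

We recall Moser's construction \cite{moser}. Let $O$ be an open ball or cube. Suppose that $\rho$ and $\tilde\rho$ are smooth positive probability densities whose difference is compactly supported in $O$. Then $\rho-\tilde\rho=\operatorname{div}w$ for some $w\in C_c^\infty(O;\R^d)$. The flow of $w/((1-s)\rho+s\tilde\rho)$, $0\le s\le 1$, gives $G\in\DD(O)$ with $G_\#\rho=\tilde\rho$. We call this a \emph{move in $O$}.

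Now let $\rho$ and $\rho'$ be any smooth positive probability densities. Take a nonzero $\theta\in C_c^\infty(O;[0,1])$ and a probability density $\gamma\in C_c^\infty(O)$. Put $c=\int\theta\rho$, $c'=\int\theta\rho'$ and $s=\min\{1,c'/c\}$, and define
\begin{equation}\label{EQN:Trim}
\begin{aligned}
\tilde\rho&=(1-\theta)\rho+s\theta\rho+(c-sc)\gamma,\\
\tilde\rho'&=(1-\theta)\rho'+s\theta\rho+(c'-sc)\gamma.
\end{aligned}
\end{equation}
These are smooth positive probability densities, obtained from $\rho$ and $\rho'$ by one move in $O$ each. They satisfy
\begin{equation}\label{EQN:TrimDifference}
\tilde\rho-\tilde\rho'=(1-\theta)(\rho-\rho')+(c-c')\gamma.
\end{equation}

\begin{lemma}\label{LEM:Match}
Let $D$ be a connected union of finitely many open cubes, and let $I$ be as above. If $\rho,\rho'$ are smooth positive probability densities whose difference is compactly supported in $D$, then some $\chi\in C_c^\infty(I^\circ\times D)$ carries $\rho$ to $\rho'$ with $|\acc[\chi]|\leq C_{I,D}$.
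\end{lemma}

\begin{proof}
Order the cubes $Q_1,\dots,Q_m$ so that each $D_l=Q_1\cup\dots\cup Q_l$ is connected. Suppose that the difference has compact support $K\subset D_l$, where $l\geq2$. Apply \eqref{EQN:Trim} in $Q_l$, with $\theta=1$ near $K\setminus D_{l-1}$ and with $\gamma$ supported in $Q_l\cap D_{l-1}$. By \eqref{EQN:TrimDifference}, the new difference is compactly supported in $D_{l-1}$. By induction, $\rho$ is taken to $\rho'$ by moves in $Q_m,\dots,Q_2,Q_1,Q_2,\dots,Q_m$. Apply Lemma \ref{LEM:Rearrange}(ii) on $2m-1$ equal subintervals of $I$.
\end{proof}

\subsection{Compositions of the flows}

We now treat a single interval between two knots.

\begin{proposition}\label{PROP:Interval}
Let $\mu,\mu'$ be admissible data at times $0$ and $T$. Let $f,g\in C_c^\infty(\R^d)$, and set $\alpha=(\id,\nabla f)_\#\mu$ and $\beta=(\id,\nabla g)_\#\mu'$. For every $\eps>0$ there is a potential $\varphi$ that carries $\mu$ to $\mu'$, equals $f$ for $t$ near $0$ and $g$ for $t$ near $T$, and satisfies
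\[\En(\varphi)\leq\HH_T(\alpha,\beta)+7\eps.\]
\end{proposition}

\begin{proof}
The order of the choices is important. Everything in Steps 1--3 is fixed before the limit in Steps 4--6 is taken.

\emph{Step 1: the tails.} Let $\varphi^0$ be a potential of finite energy that carries $\mu$ to $\mu'$, with flow $F_t$. A nondecreasing smooth change of time preserves finiteness of the energy, since the velocity grows at most linearly. We may therefore assume that $\varphi^0_t=0$ for $t\notin(T/2,3T/4)$. Choose an open cube $Q$ centered at $0$, so large that:
\begin{itemize}
\item $\supp f\subset Q$ and $\supp g\subset F_T(Q)$;
\item the trajectories that start outside $Q$ contribute less than $\eps$ to $\En(\varphi^0)$;
\item $\HH_T(\alpha_Q,\beta_Q)<\HH_T(\alpha,\beta)+\eps$, where $\alpha_Q$ and $\beta_Q$ are obtained by conditioning the position to lie in $Q$ and $F_T(Q)$, respectively.
\end{itemize}
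The cubics with end data $(x,\nabla f(x))$ and $(y,\nabla g(y))$, where $x\in\overline Q$ and $y\in F_T(\overline Q)$, all lie in one bounded set. Let $\Omega=MQ$, with $M$ odd and so large that every $\Omega_t:=F_t(\Omega)$ contains the closed $1$-neighborhood of this set.

Up to a null set, $\Omega$ is a disjoint union of $M^d$ translates of $Q$. For each translate, take as a chart the Knothe--Rosenblatt map from the uniform measure on $[-1,1]^d$ to the normalized restriction of $\mu$. It is a smooth diffeomorphism of closed cubes, because the density is smooth and positive. For a mesh $h$, this gives cells $C_k$ with centers $x_k$ and masses $m_k=\mu(C_k)$. The cells in $Q$ all have the same mass. Composing the charts with $F_T$ gives cells for $\mu'$, with the same masses and with centers $y_k=F_T(x_k)$.

\emph{Step 2: the paths of the centers.} Let $\zeta$ be smooth, equal to $1$ near $0$, and equal to $0$ on $[T/8,\infty)$. Put
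\[\psi^0_t=\varphi_t^0+\zeta(t)f+\zeta(T-t)g.\]
Let $p_k$ and $\bar p_k$ be the trajectories of $\psi^0$ with $p_k(0)=x_k$ and $\bar p_k(T)=y_k$. For a cell outside $Q$, both equal $F_t(x_k)$, and we let $z_k$ be this path.

For the cells in $Q$, the uniform measures on the points $(x_k,\nabla f(x_k))$ and on the points $(y_k,\nabla g(y_k))$ converge in $W_2$ to $\alpha_Q$ and $\beta_Q$ as $h\to0$. By Birkhoff's theorem, some permutation $\pi$ is an optimal coupling of these uniform measures for $H_T$. Let $q_k$ be the cubic from $(x_k,\nabla f(x_k))$ to $(y_{\pi(k)},\nabla g(y_{\pi(k)}))$. Fix a smooth $\omega$ with $\omega=1$ on $[0,1]$ and $\omega=0$ on $[2,\infty)$. For $0<\tau<T/8$, set
\[z_k=q_k+\omega\left(\frac t\tau\right)(p_k-q_k)+\omega\left(\frac{T-t}{\tau}\right)(\bar p_{\pi(k)}-q_k).\]
The path $p_k-q_k$ and its derivative vanish at $0$, and its second derivative is bounded independently of $k$ and $h$. The same holds for $\bar p_{\pi(k)}-q_k$ at $T$. Thus $|z_k-q_k|\leq C\tau^2$ and $|z_k''|\leq C$, and $z_k=q_k$ on $[2\tau,T-2\tau]$.

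Let $A$ be the supremum of $|\acc[\psi^0]|$ over $x\in\R^d$ and $t\in[0,T/8]\cup[7T/8,T]$, which is finite. Fix $\tau$ so small that, for every $h$ and every cell in $Q$,
\[|z_k-q_k|<1,\qquad\int_0^T|z_k''|^2dt\leq\int_0^T|q_k''|^2dt+\eps,\qquad2\tau(A+1)^2<\eps.\]
The cells outside $Q$ give a Riemann sum for part of the tail energy in Step 1. Hence, for small $h$,
\begin{equation}\label{EQN:ParticleEnergy}
\sum_km_k\int_0^T|z_k''|^2dt<\HH_T(\alpha,\beta)+4\eps.
\end{equation}
We will apply Lemma \ref{LEM:Contract} to $\psi^0$ and each chart, forward on $[0,\tau]$ and backward on $[T-\tau,T]$. Fix $h$ so that \eqref{EQN:ParticleEnergy} holds and $Ch\leq1$ in all of these applications.

On these two intervals the $z_k$ are distinct trajectories of $\psi^0$. Use Lemma \ref{LEM:Steer}(i), with a bump function that is positive exactly on $(\tau,T-\tau)$, to make them distinct at all times. A small enough perturbation preserves \eqref{EQN:ParticleEnergy} and the inclusions $z_k(t)\in\Omega_t$.

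\emph{Step 3: the steering potential.} Choose $r>0$ so that the closed balls of radius $6r$ about the $z_k(t)$ are disjoint and contained in $\Omega_t$ for all $t$. Put $t_*=T/4$, $z_k^*=z_k(t_*)$ and $B_k=B(z_k^*,2r)$. For small $\sigma>0$, consider the three intervals
\[I_1=[t_*-2\sigma,t_*-\sigma],\qquad I_2=[t_*,t_*+\sigma],\qquad I_3=[t_*+2\sigma,t_*+3\sigma].\]
They lie in $(T/8,T/2)$, where $\psi^0=0$ and $\Omega_t=\Omega$. Define $\psi$ by \eqref{EQN:Steer}, with $r/8\leq\varrho\leq3r$, where $\varrho=3r$ on $I_1\cup I_3$ and $\varrho=r/8$ on $I_2$. Note that $\psi=\psi^0$ on $[0,\tau]\cup[T-\tau,T]$.

On $(T/8,T/2)$ the speed $|\nabla\psi|$ is bounded independently of $\varrho$. We may thus fix $\sigma$ so that no trajectory of $\psi$ moves more than $r/8$ during $[t_*-2\sigma,t_*+3\sigma]$. This has two consequences.
\begin{enumerate}
\item[(a)] During $I_1$ and $I_3$, each ball $B(z_k(t),3r)$ is translated rigidly. It contains the image of $B_k$ under the flow of $\psi$ from time $t_*$ to time $t$.
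\item[(b)] During $I_2$, the potential $\psi_t$ is supported in $\bigcup_kB(z_k^*,r/2)$.
\end{enumerate}
Finally, fix a connected finite union $D$ of open cubes with
\[\Omega\setminus\bigcup_kB(z_k^*,r)\ \subset\ D\ \subset\ \Omega\setminus\bigcup_kB(z_k^*,r/2).\]
To find one, take a fine grid of $\Omega$ and use those open blocks of $2^d$ adjacent grid cubes that meet the set on the left. That set is connected because $d\geq2$.

\emph{Step 4: concentrating from both ends.} Apply Lemma \ref{LEM:Contract} as announced in Step 2, with compact sets $K_j$ that exhaust the cells and with $\delta=1/j$. Add the resulting functions $\chi$ to $\psi$, and call the sum $\psi^j$. Let $\rho_j$ be the density at time $t_*$ obtained by flowing $\mu$ forward along $\psi^j$. Let $\rho_j'$ be the one obtained by flowing $\mu'$ backward.

The potential $\psi^j$ equals $\varphi^0$ outside a compact subset of $\{(t,x):x\in\Omega_t\}$. Hence $\rho_j=\rho_j'=\mu$ outside a compact subset of $\Omega$. On $[\tau,T-\tau]$ we have $\psi^j=\psi$, which does not depend on $j$ and has the $z_k$ as trajectories. Since $\pi$ only matches cells of equal mass, both densities have the same weak limit in $\Omega$:
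\begin{equation}\label{EQN:Atoms}
\rho_j|_\Omega,\ \rho_j'|_\Omega\ \longrightarrow\ \sum_km_k\delta_{z_k^*}.
\end{equation}

\emph{Step 5: matching the two halves.} Apply \eqref{EQN:Trim} to $\rho_j,\rho_j'$ in each $B_k$. Use a fixed $\theta$ that equals $1$ on $B(z_k^*,r)$ and a fixed $\gamma$ that vanishes there. Call the results $\tilde\rho_j,\tilde\rho_j'$. In $B_k$, the numbers $c$ and $c'$ both tend to $m_k$. Therefore \eqref{EQN:Atoms} also holds for $\tilde\rho_j$ and $\tilde\rho_j'$. By \eqref{EQN:TrimDifference}, their difference is compactly supported in $D$.

Identify densities at different times by the flow of $\psi$. We add potentials to $\psi^j$ that make the changes
\[\rho_j\xrightarrow{\ I_1\ }\tilde\rho_j\xrightarrow{\ I_2\ }\tilde\rho_j'\xrightarrow{\ I_3\ }\rho_j'.\]
The first and third changes are moves in the balls $B_k$. By (a), conjugating with the flow of $\psi$ turns them into diffeomorphisms of the rigid balls $B(z_k(t),3r)$. We realize these by adding $\chi_k(t,x-z_k(t))$, with $\chi_k$ from Lemma \ref{LEM:Rearrange}(i) and $\delta=1/j$. In such a ball, the offset $x-z_k(t)$ then follows the flow of $\chi_k$, and the acceleration is $z_k''+\acc[\chi_k]$. For the second change we add the potential from Lemma \ref{LEM:Match}. By (b), its support is disjoint from that of $\psi$.

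Call the sum $\varphi^j$. It is smooth and equals $\varphi^0$ outside a compact set, so it is a potential. It equals $f$ for $t$ near $0$ and $g$ for $t$ near $T$, and it carries $\mu$ exactly to $\mu'$.

\emph{Step 6: the energy.} The intervals $[0,\tau]$ and $[T-\tau,T]$ contribute at most $2\tau(A+1)^2<\eps$. The trajectories that start outside $\Omega$ contribute less than $\eps$. For the remaining trajectories and times, write $\acc[\varphi^j]=\acc[\psi]+R_j$. Here $R_j$ comes from the potentials added in Step 5.

On $I_1$ and $I_3$, Lemma \ref{LEM:Rearrange}(i) bounds $|R_j|$ by $1/j$ plus a fixed multiple of the initial and final offsets from $z_k$. These offsets are bounded. They tend to zero in mean square, because \eqref{EQN:Atoms} holds for all four densities. On $I_2$, the field $R_j$ is bounded independently of $j$ and is supported in $D$, whose mass $\tilde\rho_j(D)$ tends to zero. Thus $\iint|R_j|^2d\mu_t^{\varphi^j}dt\to0$.

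The potentials added in Step 5 only move mass within sets on which $\acc[\psi](t,\cdot)$ is constant, so they do not affect $\int|\acc[\psi]|^2d\mu^{\varphi^j}_t$ while they act. At each time, this integral can therefore be computed from one of the four densities, transported by $\psi$. Since $\acc[\psi]$ is continuous and bounded on $\{(t,x):x\in\overline{\Omega_t}\}$, dominated convergence gives
\[\int_\tau^{T-\tau}\int_{\Omega_t}|\acc[\psi]|^2\,d\mu_t^{\varphi^j}dt\longrightarrow\sum_km_k\int_\tau^{T-\tau}|z_k''|^2dt.\]
Together with \eqref{EQN:ParticleEnergy}, this yields $\limsup_j\En(\varphi^j)\leq\HH_T(\alpha,\beta)+6\eps$. Take $\varphi=\varphi^j$ with $j$ large.
\end{proof}

Propositions \ref{PROP:Lower} and \ref{PROP:Interval} and Corollary \ref{COR:Oscillation} now give the main result.

\begin{theorem}\label{THM:Main}
Let $d\geq2$, and let $\mu_0,\dots,\mu_n$ be admissible data. Then
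\[\Jint=\min\left\{\E\int_{t_0}^{t_n}|X_t''|^2dt:\ X_{t_i}\sim\mu_i,\ \ \E[X_{t_i}'\mid X_{t_i}=\cdot\ ]\in\Tan_{\mu_i}\text{ for all }i\right\}.\]
The random trajectories of any minimizing sequence of potentials converge in law, along a subsequence, to a minimizer of the right side. If a potential attains $\Jint$, then each of its trajectories is a cubic polynomial between consecutive knots.
\end{theorem}

\begin{proof}
Let $X$ attain $\Jtan$, and let $\alpha_i$ be the law of $(X_{t_i},X_{t_i}')$. By \eqref{EQN:Hermite},
\[\sum_{i=0}^{n-1}\HH_{t_{i+1}-t_i}(\alpha_i,\alpha_{i+1})\leq\Jtan.\]
By Corollary \ref{COR:Oscillation}, we can replace each $\alpha_i$ with $(\id,\nabla f_i)_\#\mu_i$, where $f_i\in C_c^\infty(\R^d)$, and increase this sum by at most $\eps$. Apply Proposition \ref{PROP:Interval} on each interval. The potentials on both sides of $t_i$ equal $f_i$ near $t_i$, so they join smoothly. Hence $\Jint\leq\Jtan+(7n+1)\eps$.

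Proposition \ref{PROP:Lower} gives the reverse inequality and the statement on subsequences. For the last claim, replace each trajectory by the piecewise cubic with the same positions and velocities at the knots. This preserves the constraints of $\Jtan$, and it lowers the energy unless almost every trajectory was already piecewise cubic. By continuity, the same then holds for every trajectory.
\end{proof}

\subsection{Smoothing splines}

For noisy or empirical observations, it is natural to replace interpolation by a penalty. In that case \eqref{EQN:Tangent} plays no role.

\begin{theorem}\label{THM:Smoothing}
Let $d\geq2$, let $\nu_0,\dots,\nu_n\in\PP_2(\R^d)$ be arbitrary, and let $\lambda>0$. Then
\[\inf_{\mu,\varphi}\left\{\En(\varphi)+\lambda\sum_iW_2(\mu^\varphi_{t_i},\nu_i)^2\right\}=\inf_X\left\{\E\int|X_t''|^2dt+\lambda\sum_iW_2(\mathrm{law}(X_{t_i}),\nu_i)^2\right\},\]
where the initial measure $\mu\in\PP_2(\R^d)$ ranges over smooth positive densities.
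\end{theorem}

\begin{proof}
The trajectories of a potential give the inequality $\geq$. Conversely, a path $X$ with finite objective has $\E\|X\|_{H^2}^2<\infty$, and the objective is continuous for this norm. We may thus assume that $X$ takes finitely many smooth values $z_k$. By Lemma \ref{LEM:Steer}(i) with $\omega=1$, we may assume that these never meet. Let $\varphi$ be the compactly supported potential \eqref{EQN:Steer} with $\psi^0=0$. Let $\mu$ be the law of $X_{t_0}$ convolved with $\mathcal N(0,sI)$. As $s\to0$, the objective of $(\mu,\varphi)$ tends to that of $X$.
\end{proof}

\section{Applications to Gaussian data}

Let $d\geq2$ and $\mu_i=\mathcal N(0,\Sigma_i)$ with $\Sigma_i\succ0$. Centering loses nothing. Indeed, the energy of $X$ is the sum of the energies of $\E X$ and $X-\E X$, and constant fields are tangent. Nonzero means therefore just add the energy of their Euclidean cubic spline.

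Let $\JBW$ be the infimum \eqref{EQN:Jint} restricted to potentials $\varphi_t(x)=\frac12x^\top S_tx$ with $S_t$ symmetric. These generate the smooth curves of centered nondegenerate Gaussians, so $\JBW$ is the spline value for the Bures--Wasserstein metric on covariance matrices. We have
\begin{equation}\label{EQN:Three}
\Jpath\leq\Jint\leq\JBW.
\end{equation}

\subsection{A semidefinite program}

The Wasserstein bounds of Dowson and Landau \cite{dl} and Gelbrich \cite{gelbrich} rest on the fact that a quadratic cost depends only on second moments, which a Gaussian vector can always match. This principle gives the program for $\Jpath$ in \cite{ccg}. It does not apply directly to \eqref{EQN:Jint}, because the Gaussian process with the second moments of a flow need not be a flow. It does apply to $\Jtan$.

For a random vector $Z=(X_0,V_0,\dots,X_n,V_n)$ with $M=\E[ZZ^\top]$, set
\[\Lambda(M):=\sum_{i=0}^{n-1}\E\,H_{t_{i+1}-t_i}(X_i,V_i,X_{i+1},V_{i+1}).\]
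By \eqref{EQN:Hermite}, this is a linear function of $M$. We label the $d\times d$ blocks of $M$ by the corresponding variables, so that $M_{V_iX_i}=\E[V_iX_i^\top]$.

\begin{theorem}\label{THM:Gaussian}
For the data $\mu_i=\mathcal N(0,\Sigma_i)$,
\[\Jint=\min\left\{\Lambda(M):\ M\succeq0,\ \ M_{X_iX_i}=\Sigma_i,\ \ \Sigma_iM_{V_iX_i}\text{ is symmetric for all }i\right\}.\]
Without the symmetry constraints, the value is $\Jpath$. If the $\Sigma_i$ commute, then $\Jint=\Jpath$.
\end{theorem}

\begin{proof}
Let $Z$ consist of the positions and velocities at the knots of a minimizer of $\Jtan$. Then $\Lambda(M)\leq\Jtan$. For a skew-symmetric matrix $A$, the field $w(x)=A\Sigma_i^{-1}x$ satisfies $\operatorname{div}(\mu_iw)=0$, so it is orthogonal to $\Tan_{\mu_i}$. Hence $\E\langle V_i,A\Sigma_i^{-1}X_i\rangle=0$ for all such $A$. This means that $M_{V_iX_i}\Sigma_i^{-1}$ is symmetric, or equivalently that $\Sigma_iM_{V_iX_i}$ is symmetric.

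Conversely, given a feasible $M$, take $Z\sim\mathcal N(0,M)$ and interpolate by cubics. The energy is $\Lambda(M)$. Moreover, $\E[V_i\mid X_i=x]=M_{V_iX_i}\Sigma_i^{-1}x$ is the gradient of a quadratic function, so \eqref{EQN:Tangent} holds. The formula now follows from Theorem \ref{THM:Main}. The same argument without \eqref{EQN:Tangent} gives $\Jpath$.

If the $\Sigma_i$ commute, choose an orthonormal basis in which they are all diagonal. Multiply every $X_i$ and $V_i$ by one diagonal matrix of independent random signs, independent of $Z$. This preserves $\Lambda(M)$ and the $\Sigma_i$, and it makes every block diagonal. The symmetry constraints then hold.
\end{proof}

\subsection{Illustrating the three values}

We now show that each inequality in \eqref{EQN:Three} can be strict. Suppose that there are at least three knots, one of which is $0$. Let $\Sigma_i=\Sigma(t_i)$, where
\[\Sigma(t)=\Sigma+tB+t^2D\]
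for symmetric matrices $\Sigma\succ0$, $B$ and $D$. Let $S$ be the unique symmetric solution of $S\Sigma+\Sigma S=B$.

\begin{proposition}\label{PROP:Zero}
For these data, $\Jint=0$ if and only if
\begin{equation}\label{EQN:Zero}
D\succeq S\Sigma S\qquad\text{and}\qquad\Sigma(t_i)(S\Sigma+t_iD)\text{ is symmetric for all }i.
\end{equation}
If $D\neq S\Sigma S$, then $\JBW>0$ and no interpolating potential has zero energy.
\end{proposition}

\begin{proof}
By Theorem \ref{THM:Gaussian}, $\Jint=0$ exactly when some straight path $X+tV$ satisfies the moment constraints. Three values determine a quadratic polynomial. The constraints on the positions are therefore equivalent to
\[\E[XX^\top]=\Sigma,\qquad\E[VX^\top+XV^\top]=B,\qquad\E[VV^\top]=D.\]
The symmetry constraint at $0$ then forces $\E[VX^\top]=S\Sigma$. By the Schur complement criterion, a pair $(X,V)$ with these moments exists if and only if $D\succeq S\Sigma S$. Since $\E[V(X+tV)^\top]=S\Sigma+tD$, the remaining constraints are those in \eqref{EQN:Zero}.

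Suppose that an interpolating potential has zero energy. Its flow from time $0$ is $\id+t\nabla\varphi_0$. These maps are diffeomorphisms, so $I+t\nabla^2\varphi_0\succ0$ by continuity in $t$. At any other knot, the flow is thus the gradient of a convex function that takes one centered Gaussian to another. By uniqueness in Brenier's theorem \cite{brenier}, it is linear. Hence $V=SX$ and $D=S\Sigma S$.

Finally, suppose that $\JBW=0$. Measured from time $0$, the flows of a minimizing sequence are matrix paths $F^j$ with $F^j_0=I$, with symmetric derivative at $0$, and with $(F^j)''\to0$ in $L^2$. They are bounded at the knots. A subsequence therefore converges in $C^1$ to $I+tS'$, where $S'$ is symmetric. Then $(I+tS')\Sigma(I+tS')=\Sigma(t)$ at three times, which gives $S'=S$ and $D=S\Sigma S$.
\end{proof}

In both examples below, the data are the laws of $(I+t_iA)X$ for a fixed matrix $A$ and $X\sim\mathcal N(0,\Sigma)$ in $\R^2$. Thus $\Jpath=0$, $B=A\Sigma+\Sigma A^\top$ and $D=A\Sigma A^\top$. The examples extend to $\R^d$ by adding standard Gaussian coordinates that do not move.

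\begin{example}[Rotations with dilation]\label{EX:Rotation}
Let $\Sigma=\diag(a,b)$ with $a,b>0$, and let $A=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. Then $I+tA$ is the rotation by $\arctan t$ followed by the dilation by $\sqrt{1+t^2}$. With $c=(a-b)/(a+b)$, we find
\[S=\begin{bmatrix}0&c\\c&0\end{bmatrix},\qquad D=\diag(b,a),\qquad S\Sigma S=c^2D\prec D.\]
Moreover,
\[\Sigma(t)(S\Sigma+tD)=\begin{bmatrix}a+t^2b&t(a-b)\\t(a-b)&b+t^2a\end{bmatrix}\begin{bmatrix}tb&cb\\ca&ta\end{bmatrix},\]
and both off-diagonal entries equal $c\left(ab+t^2(a^2+ab+b^2)\right)$. Proposition \ref{PROP:Zero} gives
\[0=\Jint<\JBW,\]
and the infimum $\Jint$ is not attained. These data have smooth interpolants of arbitrarily small energy, while the energy of Gaussian interpolants is bounded away from zero.
\end{example}

\begin{example}[Shears]\label{EX:Shear}
Let $\Sigma=I$ and $A=\begin{bmatrix}0&1\\0&0\end{bmatrix}$. Then $S=\frac12(A+A^\top)$, $S\Sigma S=\frac14I$ and $D=\diag(1,0)$. Condition \eqref{EQN:Zero} fails, so
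\[0=\Jpath<\Jint.\]
Thus the path relaxation is not exact in any dimension $d\geq2$, even though particles are free to pass each other there.
\end{example}

\begin{remark}
Theorem \ref{THM:Main} fails for $d=1$, for the reason found in \cite{chewi}. Take $\mu_i=\mathcal N(0,1+t_i^2)$ at three knots. The path $X+tV$, with independent standard Gaussians $X$ and $V$, shows that $\Jtan=0$. However, every flow on the line is increasing, so its positions at the knots are $\sqrt{1+t_i^2}\,X$. These are not affine in $t_i$, and hence $\Jint>0$.
\end{remark}

\section{Conclusion}

In dimension at least two, the nonconvex intrinsic spline problem has the same value as a linear program on path space. The requirement that the velocity be a gradient survives only at the observation times, and only in conditional mean. It disappears altogether when the data enter through a Wasserstein penalty. For Gaussian data the value can be computed by semidefinite programming, and it may differ from the path value or from the Bures--Wasserstein value. Several questions remain.
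\begin{itemize}
\item For which data is the intrinsic infimum attained?
\item How quickly is $\Jint$ approached under a constraint $|\nabla^2\varphi|\leq L$ as $L\to\infty$?
\item What replaces Theorem \ref{THM:Main} when the densities may vanish, or when the data lie on lower-dimensional sets?
\end{itemize}

\end{document}
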